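\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Ene}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\Lip}{\mathrm{Lip}_1}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Computing $L^1$ optimal transport beyond second order for smooth data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the cost of solving the $L^1$ optimal transport problem in $\R^d$, $d\ge2$, for a forcing term $f$ of H\"older class $C^s$ supported in the unit cube. For $0<s\le(d+1)/(d-1)$ we construct a randomized algorithm that uses $O(h^{-d})$ values of $f$ and $h^{-d-o(1)}$ arithmetic operations. With high probability it returns the transport cost and a Kantorovich potential, with error and duality gap of order $h^{s+1}$ up to logarithms. This is fourth order in the plane for $C^{2,1}$ data and third order in space for $C^{1,1}$ data, with no assumption on the transport rays. For the potential, no algorithm based on point values has a better order. The main tool is a volume estimate for distance functions, which shows that the problem behaves as a $(d-1)$-dimensional one even near the singularities of the potential.
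\end{abstract}
\maketitle

\section{Introduction}

\subsection{The $L^1$ transport problem and its approximation}
Let $d\ge2$, $\Omega=(0,1)^d$, and let $f$ be a bounded function with zero mean that vanishes outside $\Omega$. The $L^1$ optimal transport problem asks for the cheapest way of carrying $f^+$ onto $f^-$ when a unit of mass pays the distance it travels. By Kantorovich duality \cite{Sa} its value is
\[
W(f)=\min_\gamma\int|x-y|\,d\gamma=\max_{u\in\Lip}\int fu\,dx ,
\]
where $\gamma$ ranges over the plans from $f^+$ to $f^-$ and $\Lip$ is the set of $1$-Lipschitz functions on $\R^d$. We use the same notation for signed measures of total mass zero. A maximizer $u^*$ and the \emph{optimal transport density} $\mu^*\in L^\infty$ solve the Monge--Kantorovich equations \cite{EG}
\begin{equation}\label{MK}
-\dv(\mu^*\nabla u^*)=f,\qquad|\nabla u^*|\le1,\qquad|\nabla u^*|=1\quad\mu^*\text{-a.e.}
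\end{equation}
The density is also the only minimizer \cite{FP}, among non-negative measures on $\overline\Omega$, of the \emph{transport energy}
\[
\Ene_f(\mu)=\sup_{\varphi\in C^1(\R^d)}\Big(2\int f\varphi\,dx-\int|\nabla\varphi|^2d\mu\Big)+\mu(\overline\Omega),
\]
whose minimum is $2W(f)$.

Building on \cite{FDCP}, Piazzon, Facca and Putti \cite{PFP} minimize a finite element version of $\Ene_f$ by a gradient flow. They prove weak$^*$ convergence to $\mu^*$ as the mesh size $h$ tends to zero, and convergence of their solver on each fixed mesh. Their experiments give order two for the cost, and they report order three for a related scheme. Their analysis leaves open which accuracy can be guaranteed for a given amount of work.

The error bounds known to us stop at second order. For nodal discretizations, Bartels and Hertzog \cite{BH} obtain order one, and order two when the optimal plan avoids the diagonal. For $n$ independent samples in high dimension and smooth costs, Manole and Niles-Weed \cite{MN} obtain the corresponding rate $n^{-2/d}$. It improves when one marginal is lower dimensional \cite{HSM}. The obstacle is that $u^*$ has kinks even for smooth $f$, so that only a one-sided bound on its Hessian is available. Solving the discrete problem adds to the cost. The near-linear scheme of \cite{FL} has a factor $\varepsilon^{-(d+2)}$ in its running time, and the exact planar matching algorithm of \cite{Sh} takes about $n^{3/2}$ operations. See \cite{JP} for the quadratic cost on grids.

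In this paper we go past second order with almost linear work, under assumptions on the data only.

\subsection{Our results}
\begin{definition}
Let $s>0$ and $k=\lceil s\rceil-1$. The class $\F^s$ consists of the functions $f\in C^k(\R^d)$ with zero mean that vanish outside $\Omega$, whose partial derivatives of order at most $k$ are bounded by $1$, and whose derivatives of order $k$ are $(s-k)$-H\"older with constant $1$.
\end{definition}

We count as one operation each real arithmetic operation, square root, comparison, rounding to an integer of $O(\log\frac1h)$ bits, uniform random number, and evaluation of $f$. A potential is returned as a finite set $Y$, weights $c_y$, and a finite union $U$ of open cubes. These data represent the $1$-Lipschitz function
\begin{equation}\label{form}
v(x)=\max_{z\notin U}\big(\phi(z)-|x-z|\big),\qquad\phi(z)=\min_{y\in Y}\big(c_y+|z-y|\big).
\end{equation}

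\begin{theorem}\label{main}
Let $d\ge2$ and $0<s\le\frac{d+1}{d-1}$. There are constants $c,C>0$, depending only on $d$ and $s$, with the following properties.
\begin{enumerate}
\item[(i)] There is a randomized algorithm which, for $f\in\F^s$ and $h=2^{-j}$, $j\ge1$, uses $O(h^{-d})$ values of $f$ and $h^{-d-o(1)}$ operations. It returns a number $W_h$ and a potential $v_h$ of the form \eqref{form} such that, with probability at least $1-h$,
\begin{equation}\label{err}
|W_h-W(f)|+\Big(W(f)-\int fv_h\,dx\Big)\le Ch^{s+1}\log^C\tfrac1h .
\end{equation}
\item[(ii)] For every randomized algorithm that uses at most $n\ge1$ values of $f$, possibly chosen adaptively, and returns some $v\in\Lip$, there is $f\in\F^s$ for which $W(f)-\int fv\,dx\ge c\,n^{-(s+1)/d}$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

Thus, in this range of $s$, an $\varepsilon$-optimal potential costs $\varepsilon^{-d/(s+1)+o(1)}$ operations. At the endpoint the cost is $\varepsilon^{-(d-1)/2+o(1)}$. In the plane this is the square root of the number of nodes that a second order grid method needs.

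\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}(i), whenever \eqref{err} holds,
\[
\int|\nabla v_h-\nabla u^*|^2\mu^*dx\le2Ch^{s+1}\log^C\tfrac1h .
\]
The algorithm also yields measures $\mu_h$, described by lists of $h^{-d-o(1)}$ items, such that almost surely $\mu_h\rightharpoonup\mu^*$ weakly$^*$ as $h\to0$.
\end{corollary}

We claim no rate for $\mu_h\rightharpoonup\mu^*$, and we do not know whether smoother data allow an exponent below $(d-1)/2$. The operation count covers the construction of \eqref{form}, not its later evaluation. The constants are large and the algorithm has not been implemented.

We first replace $f$ by a piecewise polynomial and decompose $\Omega$ according to its sign (Section \ref{sec:data}). On a cube where $f>0$, the potential is a distance function up to a constant, so $|x|^2-u^2$ is convex and affine along the rays. A general convex function needs about $t^{-d/2}$ regions in order to be affine on each up to an error $t$. Our main geometric result, Proposition \ref{volume}, shows that here $t^{-(d-1)/2}\log\frac1t$ regions suffice, whatever the singular set (Section \ref{sec:geo}). Section \ref{sec:solver} provides an auxiliary solver for the discrete problems. For $d\ge3$ a randomly perturbed grid samples these regions well enough without knowing them (Section \ref{sec:high}). In the plane we find the regions adaptively (Section \ref{sec:plane}). Section \ref{sec:end} completes the proofs.

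Several tools come from elsewhere. The regions are versions of the Macbeath regions of convex geometry \cite{ELR}. Their use together with polar volumes follows Arya, da Fonseca and Mount \cite{AFM}. The random cubature is Haber's \cite{Ha}, and its multiscale analysis is in the spirit of \cite{AKT}. Lemma \ref{count} is a discrete relative of the Glaeser inequalities of \cite{GG}. The solver rests on the flow algorithm of \cite{vdB}. It also uses reweighting by approximate potentials \cite{KS}, sparse subproblems adapted to the current iterate \cite{Sc}, and the crossing of planar shortest paths \cite{Th}.

\emph{Notation.} Throughout, $0<s\le\frac{d+1}{d-1}$ and $h$ is small. We write $A\lesssim B$ for $A\le CB$, and $A\lessapprox B$ for $A\le CB\log^C\frac1h$, with $C=C(d,s)$. ``With high probability'' means outside an event of probability $O(h^2)$. A \emph{cell} is a dyadic subcube of $\Omega$ of side $h$, and $\ell_Q$ is the side of a cube $Q$. The closed ball of radius $r$ about $0$ is $B_r$. For a centrally symmetric set $M$, the dilate about its centre is $\lambda M$, and $\langle g\rangle_M$ is the mean of $g$ over $M$. The \emph{slack} of a function $u$ is
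\[
\sigma_u(x,y)=|x-y|-u(x)+u(y).
\]

\section{Discretization of the forcing term}\label{sec:data}

\subsection{Piecewise polynomial data}
\begin{lemma}\label{data}
From $O(h^{-d})$ values of $f\in\F^s$, in as many operations, one can compute a random function $p$ that vanishes outside $\Omega$, is a polynomial of degree at most $k$ on each cell, and satisfies
\begin{equation}\label{p}
\int p\,dx=0,\qquad\|p-f\|_\infty\lesssim h^s .
\end{equation}
With high probability $W(p-f)\lessapprox h^{s+1}$.
\end{lemma}

\begin{proof}
Let $p_0$ be a cellwise interpolant of $f$. On each cell $T$ put $p_1=p_0+(f-p_0)(z_T)$, with $z_T$ independent and uniform in $T$. Let $e_Q=\int_Q(p_1-f)$ and $p=p_1-e_\Omega$ on $\Omega$. Then \eqref{p} holds.

The variables $e_T$ are independent, centred, and $O(h^{d+s})$. By Hoeffding's inequality, with high probability $|e_Q|\lessapprox h^{d+s}(\ell_Q/h)^{d/2}$ for all dyadic $Q$ with $\ell_Q\ge h$. Telescoping the values of $v\in\Lip$ at the centres of nested dyadic cubes gives
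\[
\int v(p-f)\,dx\lesssim h^{s+1}+\sum_Q\ell_Q|e_Q|\lessapprox h^{s+1}\sum_{\ell\text{ dyadic},\ h\le\ell\le1}(h/\ell)^{d/2-1}\lessapprox h^{s+1}.\qedhere
\]
\end{proof}

Until Section \ref{sec:end} we fix such a $p$ and solve the transport problem for it.

\subsection{Regular and critical cubes}
For a dyadic cube $Q\subset\Omega$ let $Q^*$ be the concentric open cube of side $2000d\,\ell_Q$, and let $a_Q=\|p\|_{L^\infty(Q^*)}$. We call $Q$ \emph{positive} if $p\ge a_Q/2>0$ a.e.\ in $Q^*$, and \emph{negative} if $p\le-a_Q/2<0$ a.e.\ in $Q^*$. Such cubes are \emph{regular}. All other cubes, among them $\Omega$, are \emph{critical}.

\begin{lemma}\label{count}
Let $C_1$ be a large constant. The following sums run over the critical cubes of side $\ell$.
\begin{enumerate}
\item[(i)] If $s\le2$ and $\ell\ge h$, then $\sum\ell^da_Q\lessapprox\ell^s$.
\item[(ii)] If $\ell\gtrsim h^2$, then $\sum_{a_Q\ge C_1h^s}\ell^{d-1}a_Q^{1/s}\lessapprox1$.
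\end{enumerate}
\end{lemma}

\begin{proof}
For $j\le k$ let $b^j_Q=\max_{|\alpha|=j}\sup_{Q^*}|\partial^\alpha f|$. Call $Q$ \emph{$j$-critical} if some $\partial^\alpha f$ with $|\alpha|=j$ oscillates by at least $b^j_Q/4$ on $Q^*$. The cube $\Omega$ is $j$-critical for every $j$. By \eqref{p}, a critical cube with $a_Q\ge C_1h^s$ is $0$-critical and has $a_Q\le2b^0_Q$. A $k$-critical cube has $b^k_Q\lesssim\ell^{s-k}$.

Let $j<k$ and let $Q$ be $j$-critical. Let $R$, of side $r$, be the smallest $(j+1)$-critical dyadic cube containing $Q$. Then
\[
b^j_Q\lesssim\ell\,b^{j+1}_Q\le\ell\,b^{j+1}_R .
\]
Each $R$ arises from $O((r/\ell)^{d-1})$ cubes $Q$. Indeed, if $Q\ne R$, then $Q$ lies in a child $R'$ of $R$ that is not $(j+1)$-critical. Some derivative $\partial_i\partial^\alpha f$ with $|\alpha|=j$ has constant sign and modulus at least $b^{j+1}_{R'}/2>0$ on $R'$, whereas $|\partial^\alpha f|\lesssim\ell\,b^{j+1}_{R'}$ on $Q$. So each row of $R'$ in the $i$-th direction contains $O(1)$ such cubes $Q$.

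In (i), the cubes with $a_Q\lesssim\ell^s$ contribute $O(\ell^s)$, and for $s\le1$ there are no others. For $1<s\le2$ the others contribute at most
\[
C\sum_{r\ge\ell}r^{-d}(r/\ell)^{d-1}\ell^{d+1}r^{s-1}=C\sum_{r\ge\ell}\ell^2r^{s-2}\lessapprox\ell^s .
\]

For (ii), let $S_j(\ell)$ be the sum of $\ell^{d-1}(b^j_Q)^{1/(s-j)}$ over the $j$-critical cubes of side $\ell$. Then $S_k\lesssim1$. Young's inequality gives $(rb)^{1/(s-j)}\le r+b^{1/(s-j-1)}$, so $S_j(\ell)\lesssim\sum_{r\ge\ell}(1+S_{j+1}(r))$. Hence $S_0\lessapprox1$.
\end{proof}

\subsection{A random cubature}
Let $d\ge3$. Then $s\le2$ and $p$ is affine on each cell. Choose independent uniform points $\xi_T\in T$, let $\xi_T'$ be the reflection of $\xi_T$ in the centre of $T$, and put
\begin{equation}\label{haber}
\nu=\sum_T\nu_T,\qquad\nu_T=\tfrac12h^d\big(p(\xi_T)\delta_{\xi_T}+p(\xi'_T)\delta_{\xi'_T}\big).
\end{equation}
The measure $\nu_T$ has expectation $p\,dx|_T$, and its total mass is exactly $\int_Tp$. With high probability,
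\begin{equation}\label{tubes}
\text{every cylinder of volume $V$ contains $\lessapprox1+Vh^{-d}$ atoms},
\end{equation}
provided its length and radius lie in $[h^2,1/h]$. Indeed, each such cylinder that meets $\Omega$ lies in one of $h^{-C}$ fixed cylinders, of comparable volume, and Chernoff's bound applies to each of the families $(\xi_T)$ and $(\xi_T')$.

\section{Geometry of potentials on a regular cube}\label{sec:geo}

We use \emph{normalized coordinates}, in which a given positive cube $Q$ has centre $0$ and diameter $1$. Thus $Q\subset B_{1/2}$ and $B_{1000}\subset Q^*$. Potentials are rescaled like lengths. Negative cubes are treated by changing the signs of all measures and potentials.

We say that $u\in\Lip$ has \emph{rays of length $R$} if for every $x\in B_4$ there is $y$ with $|x-y|=R$ and $\sigma_u(x,y)=0$. Then $u$ decreases with unit slope along $[x,y]$. A maximizer for $W(p)$ has rays of length $900$. Indeed, an optimal plan sends almost every $x\in B_4$ out of $Q^*$ with zero slack, and the remaining $x$ follow by compactness.

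In this section $u$ and $v$ have rays of length $100$. If $0\le u-c\le100$ on $B_4$, then $u-c=\dist(\cdot,\{u\le c\})$ there. Consequently
\begin{equation}\label{convex}
|x|^2-(u(x)-c)^2=\sup_{u(z)\le c}(2x\cdot z-|z|^2)\quad\text{is convex on }B_4 .
\end{equation}
We add a constant so that $u(0)=20$, and define the convex function
\[
\Phi(x)=|x|^2-u(x)^2,\qquad\delta_\xi\Phi(x)=\Phi(x+\xi)+\Phi(x-\xi)-2\Phi(x).
\]

\subsection{Comparison of two potentials on a flat set}
\begin{definition}
A centrally symmetric convex body $M\subset B_4$ is \emph{$t$-flat} if $|\Phi-A|\le t$ on $M$ for some affine function $A$.
\end{definition}

\begin{lemma}\label{flat}
Let $M$ be $t$-flat. Then
\begin{equation}\label{harnack}
\sigma_u(x',y)\lesssim\sigma_u(x,y)+t\qquad\text{for }x,x'\in\tfrac12M,\ |x-y|\ge50 .
\end{equation}
Let $\psi=v-u$, and let $g\in L^1(M)$ be such that for a.e.\ $x\in M$ there is a point $y(x)$ with
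\begin{equation}\label{g}
|x-y(x)|\ge50,\qquad\sigma_u(x,y(x))+\sigma_v(x,y(x))\le g(x).
\end{equation}
\begin{enumerate}
\item[(i)] For $0<\lambda\le1/8$ we have $\osc_{\lambda M}\psi\lesssim\lambda\langle g\rangle_M+t$.
\item[(ii)] If moreover $\sigma_u(x,y(x))=0$, then for $0<\eta\le1$ the mean of $|\psi(x)-\psi(x')|$ over $x,x'\in\frac14M$ is $\lesssim\langle g\rangle_M/\eta+\eta t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_u(x,y)$, and recall that $16\le u\le24$ on $B_4$. If $\sigma>1$, then \eqref{harnack} follows from the Lipschitz bound. If $\sigma\le1$, then $u(y)<0$. Take $z\in[x,y]$ with $|z-y|=-u(y)$. Then $u(z)\le0$ and $|x-z|=u(x)+\sigma$. The function $P(x')=|x'-z|^2-u(x')^2$ is non-negative on $B_4$ and differs from $\Phi$ by an affine function. Moreover
\begin{equation}\label{P}
\sigma_u(x',y)\le|x'-z|-u(x')\le P(x'),\qquad P(x)\le49\sigma .
\end{equation}
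A non-negative affine function on $M$ varies by a factor at most $3$ on $\frac12M$. Hence $P(x')\lesssim P(x)+t$, which proves \eqref{harnack}.

(i) Since $\sigma_u(x,y)-\sigma_v(x,y)=\psi(x)-\psi(y)$ and slacks are non-negative,
\begin{equation}\label{psi}
\psi(x')-\psi(x)\le\sigma_u(x',y)+\sigma_v(x,y).
\end{equation}
Let $m=\langle\psi\rangle_{M/2}$ and $\theta=\langle g\rangle_M+t$. By \eqref{harnack} and \eqref{psi}, $\langle|\psi-m|\rangle_{M/2}\lesssim\theta$. We have $|\psi-m|\le16$ on $B_4$, so $0\le v-m\le40$, and $\Psi=|x|^2-(v-m)^2$ is convex by \eqref{convex}. Also
\[
\Phi-\Psi=(\psi-m)(u+v-m),\qquad16\le u+v-m\le64 .
\]
Thus the convex function $\Psi-A$ has mean modulus $O(\theta)$ on $\frac12M$. By the interior estimates for convex functions, which are affine invariant, it is $O(\theta)$ on $\frac14M$ and has oscillation $O(\lambda\theta)$ on $\lambda M$. The factor $u+v-m$ has oscillation $O(\lambda)$ on $\lambda M$. Dividing by it gives (i).

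(ii) Now $P(x)=0$, so $P(x+\xi)\le\delta_\xi\Phi(x)$. By \eqref{P} and \eqref{psi},
\[
\psi(x+\xi)-\psi(x)\le g(x)+\delta_\xi\Phi(x).
\]
Let $x,x'\in\frac14M$, $n=\lceil1/\eta\rceil$, $\xi=(x'-x)/n$, and $x_i=x+i\xi$. Sum the last inequality over the points $x_0,\dots,x_{n-1}$. The second differences add up to
\[
[\Phi(x_n)-\Phi(x_{n-1})]-[\Phi(x_0)-\Phi(x_{-1})].
\]
This is $O(t/n)$, because $\Phi-A$ is convex and bounded by $t$ on $M$, and all $x_i$ lie in $\frac34M$. If $x,x'$ are independent and uniform in $\frac14M$, each $x_i$ with $0\le i<n$ has density $O(1/|M|)$. Averaging and using the symmetry in $x,x'$ gives (ii).
\end{proof}

\subsection{The volume of flat sets}
For $x\in B_1$ and $t>0$ put
\[
D_t(x)=\{\xi\in B_1:\delta_\xi\Phi(x)\le t\}.
\]
This is a symmetric convex body, and $D_t\subset D_{2t}\subset2D_t$. Subtracting from $\Phi$ a supporting affine function at $x$, we may assume $\Phi\ge0=\Phi(x)$. Then $\Phi\le t$ on $x+D_t(x)$, so this set is $t$-flat. We also have, for $x,x'\in B_1$,
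\begin{equation}\label{stable}
x'\in x+\tfrac12D_t(x)\quad\Longrightarrow\quad\tfrac14D_t(x)\subset D_t(x')\subset4D_t(x).
\end{equation}
Indeed, $\xi\in\frac12D_t(x)$ gives $\delta_\xi\Phi(x')\le2t$. Conversely, let $\xi\in D_t(x')$. The point $x\pm\xi/2$ is the midpoint of $2x-x'$ and $x'\pm\xi$, so $\delta_{\xi/2}\Phi(x)\le\delta_{x'-x}\Phi(x)+t/2\le t$.

\begin{proposition}\label{volume}
For $0<t\le1$,
\[
\int_{B_1}\frac{dx}{|D_t(x)|}\lesssim t^{-(d-1)/2}\log\frac2t .
\]
\end{proposition}

\begin{proof}
For $q\in\R^d$ let $P_q(x)=|x-q|^2-u(x)^2=\Phi(x)-2q\cdot x+|q|^2$ and $m(q)=\min_{B_4}P_q$. Consider the convex sets
\[
S(x)=\{q:P_q(x)\le m(q)+t\},\qquad C_q=\{x\in B_1:P_q(x)\le m(q)+t\}.
\]
The set $2S(x)$ consists of the gradients of the affine minorants of $\Phi|_{B_4}$ whose value at $x$ is at least $\Phi(x)-t$.

\emph{Step 1: passage to the sets $C_q$.} Fix $x\in B_1$, and assume for this step that $\Phi\ge0=\Phi(x)$; this only translates $S(x)$. Let $\xi\in\partial D_t(x)$, with its sign chosen so that $\Phi(x+\xi)\ge\Phi(x-\xi)$. Whenever $x+\tau\xi\in B_4$,
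\[
\Phi(x+\tau\xi)\ge\tau t/5-t .
\]
This is clear for $\tau\le5$. If $\tau>5$, then $|\xi|<1$, so $\Phi(x+\xi)\ge t/2$ and convexity applies. By the Hahn--Banach theorem, $2S(x)$ contains a vector whose scalar product with $\xi$ is at least $t/5$. It also contains $0$. Hence $D_t(x)$ contains $t/10$ times the polar of $S(x)-S(x)$. John's theorem gives $|D_t(x)|\,|S(x)|\gtrsim t^d$, and so
\begin{equation}\label{fubini}
\int_{B_1}\frac{dx}{|D_t(x)|}\lesssim t^{-d}\int_{\R^d}|C_q|\,dq .
\end{equation}

\emph{Step 2: the relevant points $q$.} Let $x\in C_q$ with $P_q(x)>0$. A unit step from $x$ towards $q$ lowers $P_q$ by at least $2(|x-q|-u(x))$. Therefore $|x-q|\le u(x)+t/2$ for every $x\in C_q$. As $u\le21$ on $B_1$, it follows that $|q|\le23$ and $m(q)\le22t$ whenever $C_q\ne\emptyset$. For such $q$ put $\rho(q)=23t-m(q)$, so that $t\le\rho(q)\lesssim1$. We claim that
\begin{equation}\label{layer}
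|\{q:C_q\ne\emptyset,\ \rho(q)\le r\}|\lesssim r .
\end{equation}
We may assume $r\le1$. Then $|q|^2-400\ge m(q)\ge-1$, so $|q|\ge19$. In that region each $P_q(x)$ with $x\in B_4$, and hence $m(q)$, increases at rate at least $2$ along radial half-lines in $q$. This proves \eqref{layer}.

\emph{Step 3: the volume of $C_q$.} Let $|C_q|>0$, $\rho=\rho(q)$, and $H(x)=\sqrt{|x-q|^2+\rho}$. On $C_q$ we have $23t\le H^2-u^2\le24t$, so
\begin{equation}\label{close}
0\le H-u\le t\quad\text{on }C_q .
\end{equation}
Let $x_0+\mathsf E$ be the John ellipsoid of $C_q$. Put $b=\nabla H(x_0)$ and $\|\xi\|^2=|\xi|^2-(b\cdot\xi)^2$. This quadratic form has determinant $1-|b|^2=\rho/H(x_0)^2\gtrsim\rho$. The identity $H(x_0+\xi)^2=(H(x_0)+b\cdot\xi)^2+\|\xi\|^2$ shows that $\delta_\xi H(x_0)\gtrsim\|\xi\|^2$ for $\xi\in\mathsf E$.

By \eqref{convex}, the function $|x|^2-(u+1)^2$ is convex. By \eqref{close}, on $C_q$ it equals an affine function minus $2H$, up to $O(t)$. Thus $\delta_\xi H(x_0)\lesssim t$, and $\|\xi\|\lesssim\sqrt t$ on $\mathsf E$.

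Next let $e$ be the unit direction of a ray issuing from $x_0$, and let $\tau e\in\mathsf E$ with $\tau\ge0$. Since $u(x_0+\tau e)=u(x_0)-\tau$ and $H$ is convex, \eqref{close} gives $\tau(1+b\cdot e)\le t$. Hence
\[
\|\tau e\|^2\le2\tau^2(1+b\cdot e)\le\frac{2t^2}{1-|b|}\lesssim\frac{t^2}\rho .
\]
In the norm $\|\cdot\|$, all semi-axes of $\mathsf E$ are therefore $O(\sqrt t)$, and the shortest is $O(t/\sqrt\rho)$. Dividing by the square root of the determinant, we obtain
\[
|C_q|\lesssim|\mathsf E|\lesssim t^{(d+1)/2}/\rho(q).
\]
By \eqref{layer}, each dyadic range of $\rho$ contributes $O(t^{(d+1)/2})$ to $\int|C_q|\,dq$. We conclude by \eqref{fubini}.
\end{proof}

\section{Solution of the discrete problems}\label{sec:solver}

We use two published algorithms. First, a minimum cost flow in a network with $m$ arcs, integer demands and capacities bounded by $\mathsf U$, and integer costs bounded by $\mathsf C$ can be found deterministically in time $m^{1+o(1)}\log\mathsf U\log\mathsf C$ \cite[Theorem 1.1]{vdB}. Optimal node potentials are distances in the residual network, and a second flow computation gives them. Second, for $n$ weighted points of the plane, the weighted Voronoi diagram is built in $O(n\log n)$ operations, and point location in it evaluates $\min_i(c_i+|x-z_i|)$, with a minimizer, in $O(\log n)$ operations \cite{Fo}.

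\begin{proposition}\label{solver}
Let $\nu$ be a signed measure on $\overline\Omega$ with total mass zero, total variation $O(1)$, and $\lessapprox h^{-d}$ atoms. Assume that $d=2$, or that $d\ge3$ and $\nu$ is the measure \eqref{haber} and satisfies \eqref{tubes}. In $h^{-d-o(1)}$ operations one can compute a plan $\gamma$ from $\nu^+$ to $\nu^-$ and a function $\phi$ as in \eqref{form} such that
\[
\int|x-y|\,d\gamma-\int\phi\,d\nu\lesssim h^{10}\quad(d=2),\qquad\int|x-y|\,d\gamma-\int\phi\,d\nu\lessapprox h^{s+1}\quad(d\ge3).
\]
Each point of $Y$ is within $O(h^{10})$ of a negative atom, unless $\nu=0$.
\end{proposition}

\begin{proof}
\emph{Step 1: rounding.} Move the atoms to the lattice $h^{10}\mathbb Z^d$ and merge those that coincide. Round the masses to integer multiples of $h^{d+11}$, keeping their signs and the total mass zero. Undoing this at the end changes costs and dual values by $O(h^{10})$. Let $X$ and $Y$ be the sets of positive and negative atoms; if they are empty there is nothing to do.

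We maintain a function $u$ on $X\cup Y$ with $\sigma_u\ge0$ on $X\times Y$ and $\int u\,d\nu\ge0$, starting from $u=0$. Integrating $\sigma_u$ against the product plan shows that $\sigma_u\le h^{-C}$.

\emph{Step 2: hubs.} A \emph{block} of scale $L$ is a pair $(R,R')$ of dyadic cubes of side $L$, meeting $X$ and $Y$ respectively, whose integer coordinates differ by $2$ or $3$ in the maximum norm. Every pair $(x,y)\in X\times Y$ lies in a block with $L$ comparable to $|x-y|$. Every atom lies in $O(\log\frac1h)$ blocks.

Fix a block. There is an axis-parallel hyperplane $\Pi$ that separates its cubes and is at distance at least $L/2$ from both. Each segment $[x,y]$ of the block crosses $\Pi$ at a point $z_{xy}$ of a fixed $(d-1)$-cube $\omega_0$ of side $4L$. Put $\alpha_x(z)=|x-z|-u(x)$ and $\beta_y(z)=|z-y|+u(y)$. Then
\begin{equation}\label{quad}
\alpha_x(z)+\beta_y(z)-\sigma_u(x,y)\asymp|z-z_{xy}|^2/L\qquad(z\in\omega_0).
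\end{equation}

Choose a smallest width $w(L)$. For $d=2$ it is $h^5L$. For $d\ge3$ it is a dyadic number comparable to $\min\{L,(h^d/L)^{1/(d-1)}\}$. The \emph{levels} are the numbers $t=w^2/L$ with $w\ge w(L)$ dyadic, up to the first one that exceeds $16L$ and the bound on $\sigma_u$. The \emph{windows} of level $t$ are the dyadic subcubes of $\omega_0$ of side $\min\{w,4L\}$. By \eqref{quad}, if $\sigma_u(x,y)\le t$ and $z$ is the centre of a window containing $z_{xy}$, then $\alpha_x(z)+\beta_y(z)\le C_0t$ for a constant $C_0$.

To the centres $z$ of the windows of level $t$ we attach sets $A_z\subset X\cap R$ and $B_z\subset Y\cap R'$, possibly empty, such that:
\begin{enumerate}
\item[(H1)] if $\sigma_u(x,y)\le t$ and the window contains $z_{xy}$, then $(x,y)\in A_z\times B_z$;
\item[(H2)] $\alpha_x(z)+\beta_y(z)\lesssim t$ on $A_z\times B_z$.
\end{enumerate}
Each such $z$ gives an arc of a network. It is reached at no cost from the points of $A_z$, and it leads at no cost to the points of $B_z$. Its cost is $t/4$, or $0$ at the lowest level. Steps 4 and 5 construct this network, for all blocks together, in $\lessapprox h^{-d}$ operations and with paths of bounded length.

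\emph{Step 3: iteration.} By (H1), every pair $(x,y)$ is joined by a path of cost at most $\sigma_u(x,y)$. By (H2), every path from $x$ to $y$ in a block of scale $L$ satisfies $\sigma_u(x,y)\lesssim\text{cost}+w(L)^2/L$.

Let $E_0\ge h^{10}$ bound the integral of the tolerance $w(L)^2/L$ for all plans and all choices of blocks. For $d=2$ we can take $E_0\lesssim h^{10}$. For $d\ge3$, mass moving at a scale $L\ge h$ starts in a critical cube of side $L$, up to the rounding. By Lemma \ref{count}(i) it amounts to $\lessapprox L^s$. Likewise the mass moving at scales below $h$ is $\lessapprox h^s$. Since $s+1\le2d/(d-1)$, we can take
\[
E_0\lessapprox h^{s+1}+\sum_{L\ge h}L^{s+1}(h/L)^{2d/(d-1)}\lessapprox h^{s+1}.
\]

Compute a minimum cost flow with demands $\nu$, of value $V$, together with node potentials $\pi$. Decompose the flow into paths to obtain a plan $\gamma$. The gap $\Gamma=W(\nu)-\int u\,d\nu$ satisfies
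\[
V\le\Gamma\le\int\sigma_u\,d\gamma\le K(V+E_0)
\]
for a constant $K$. Since $\pi(x)-\pi(y)\le\sigma_u(x,y)$, the function $u+\pi$ is again admissible. Its gap is $\Gamma-V\le(1-1/K)\Gamma+E_0$. After $O(\log\frac1h)$ such updates $\Gamma\lesssim E_0$, and the next plan has $\int\sigma_ud\gamma\lesssim E_0$. We return this plan and $\phi=\min_{y\in Y}(u(y)+|\cdot-y|)$, which satisfies $\int\phi\,d\nu\ge\int u\,d\nu$.

\emph{Step 4: the network for $d\ge3$.} At the top level take all the points of the block. Suppose that a window with centre $z$ lies in a window of the next higher level with non-empty sets $A,B$. Put $\alpha=\min_A\alpha_x(z)$ and $\beta=\min_B\beta_y(z)$, and define
\[
A_z=\{x\in A:\alpha_x(z)+\beta\le C_0t\},\qquad B_z=\{y\in B:\alpha+\beta_y(z)\le C_0t\}.
\]
Property (H1) is inherited. Property (H2) follows from $\alpha+\beta\ge0$.

The two sets are empty or non-empty together. If $y\in B_z$, then (H2) and \eqref{quad} place $A_z$ within $O(w)$ of the line through $y$ and $z$. The same holds with the roles exchanged. For $w<L$ and $L\ge h$, \eqref{tubes} bounds the size of these sets by $\lessapprox Lw^{d-1}h^{-d}$. There are $O((L/w)^{d-1})$ windows, so the work is $\lessapprox(L/h)^d$ per block and level. In the remaining cases there are $O(1)$ windows per block. The total is $\lessapprox h^{-d}$.

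\emph{Step 5: the network for $d=2$.} Let the block contain $n$ atoms. Let $\alpha$ and $\beta$ be the lower envelopes of all its functions $\alpha_x$ and $\beta_y$ on the line $\Pi$. Two functions $\alpha_x$ agree at no more than two points, as one sees by squaring twice. So the envelopes have $O(n)$ pieces \cite{SA}.

Descending through the levels, keep only the windows whose centres satisfy $\alpha(z)+\beta(z)\le C_0t$, and subdivide only these. No window required by (H1) is lost. By \eqref{quad}, each common piece of the two envelopes accounts for $O(1)$ kept centres. So $O(n)$ are kept at each level.

For a kept centre write $x\sim z$ if $\alpha_x(z)\le\alpha(z)+C_0t$. Let $z_x^\pm$ be the extreme kept centres with $x\sim z$; the points $x$ having none are dropped at this level. Let $\kappa(z)$ be the largest distance from $\Pi$ of a point $x\sim z$. Set
\[
A_z=\{x:z\in[z_x^-,z_x^+],\ \dist(x,\Pi)\le\kappa(z)\},
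\]
and define $B_z$ in the same way. Since $\alpha+\beta\ge0$, (H1) holds.

Let $x\in A_z$, and let $x'\sim z$ realize $\kappa(z)$. The segment $[x',z]$ must meet $[x,z']$, where $z'$ is one of $z^\pm_x$. The triangle inequality at the crossing gives
\[
\alpha_x(z)+\alpha_{x'}(z')\le\alpha_x(z')+\alpha_{x'}(z).
\]
Hence $\alpha_x(z)\le\alpha(z)+2C_0t$, and (H2) follows.

The quantities $z_x^\pm$ and $\kappa(z)$ are found by binary search in balanced trees whose nodes store weighted Voronoi diagrams. The set $\{z:x\in A_z\}$ is an orthogonal range in the coordinates $(z,\kappa(z))$. A range tree \cite{BCKO} writes it as a union of $O(\log^2n)$ canonical sets, and all canonical sets together have size $O(n\log^2n)$. We use them as intermediate nodes of the network.
\end{proof}

\begin{remark}\label{finish}
Suppose we are given regular cubes of side $\gtrsim h^2$ such that the atoms of $\nu$ in each $Q^*$ have the sign of $p$. Let $U$ be the union of the sets $Q^*$ over the negative ones, and define $v$ from $\phi$ by \eqref{form}. Then $v\le\phi$, with equality outside $U$, so $\int v\,d\nu\ge\int\phi\,d\nu$. The function $v$ has rays of length $900$ on the positive cubes, ending at points of $Y$ when prolonged. The function $-v$ has such rays on the negative cubes, ending on $\partial U$ when prolonged.
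\end{remark}

\section{Random cubature in dimension at least three}\label{sec:high}

\begin{algorithm}\label{alg1}
Starting from $\Omega$, subdivide every critical cube that is larger than a cell. Call the final cubes \emph{leaves}. Draw the measure \eqref{haber} and apply Proposition \ref{solver}. Return $W_h=\int\phi\,d\nu$ and the potential $v_h$ that Remark \ref{finish} associates with the regular leaves. Stop early if the operation budget is exceeded.
\end{algorithm}

\begin{theorem}\label{high}
Let $d\ge3$ and let $p$ be as in \eqref{p}. With high probability, Algorithm \ref{alg1} ends within $h^{-d-o(1)}$ operations and
\[
|W_h-W(p)|+W(p)-\int pv_h\,dx\lessapprox h^{s+1}.
\]
\end{theorem}

The computed potential depends on the sample, so we need a uniform estimate. We write $\Lambda=\log\frac1h$.

\begin{proposition}\label{noise}
Let $Q$ be a positive cube made of $N$ cells. Use normalized coordinates, with $p$ and $\nu$ divided by $a_Q$. Fix a non-random $u$ with rays of length $100$. Outside an event of probability $h^{d+2}$,
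\[
\Big|\int_Q(v-u)\,d(\nu-p)\Big|\lesssim\Lambda^{-2}\int_{B_4}g+\Lambda^CN^{-2/(d-1)}
\]
for all $v$ with rays of length $100$ and all $g$ that satisfy \eqref{g} on $B_4$ with $\sigma_u(x,y(x))=0$.
\end{proposition}

\begin{proof}
Put $\psi=v-u$, $\lambda=\Lambda^{-3}$ and $\Theta=\Lambda\lambda^{-8d-3}$. Since $(\nu-p)(Q)=0$, the estimate is trivial when $N\lesssim\Theta$. We assume that $N/\Theta$ is large.

\emph{Coverings.} Let $t$ run through the dyadic numbers from $t_0\asymp N^{-2/(d-1)}$ to a constant $t_1$ for which $D_{t_1}\equiv B_1$. At level $t$, choose a maximal family of sets $M=x+\frac12D_t(x)$, $x\in Q$, whose dilates $\frac\lambda{17}M$ are disjoint. By \eqref{stable}, the sets $\lambda M$ cover $Q$, and every point lies in $O(\lambda^{-d})$ sets $M$. By \eqref{stable} and Proposition \ref{volume}, their number is
\[
n_t\lesssim\lambda^{-d}\int_{B_1}\frac{dx}{|D_t(x)|}\lessapprox t^{-(d-1)/2}.
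\]
Add a level $2t_1$ consisting of the single set $B_4$, which is $O(1)$-flat.

To each $x\in Q$ assign, measurably, a set $M_t(x)$ of level $t$ with $x\in\lambda M_t(x)$. Let $\psi_t(x)$ be the mean of $\psi$ over $\lambda M_t(x)$. Let $t(x)$ be the least level with $N|D_t(x)|\ge\Theta$. Up to an additive constant,
\begin{equation}\label{tele}
\psi=\sum_{t\le t_1}\mathbf 1_{\{t(x)\le t\}}(\psi_t-\psi_{2t})+\sum_{t\le t_1}\mathbf 1_{\{t(x)=t\}}(\psi-\psi_t).
\end{equation}

\emph{Discrepancies.} Consider the non-empty sets of the forms
\[
S=\{M_t=M,\ M_{2t}=M',\ t(x)\le t\},\qquad S'=\{M_t=M,\ t(x)=t\}.
\]
They are non-random, and there are at most $h^{-C}$ of them. Each lies in $\lambda M$, and $N|M|\gtrsim\Theta$. The measures $\nu_T$ are independent and have mass $O(1/N)$. By Bernstein's inequality, outside an event of probability $h^{d+2}$, all these sets satisfy
\begin{equation}\label{bern}
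|(\nu-p)(S)|,\ |(\nu-p)(S')|\lesssim\beta_M|M|,\qquad\beta_M=\Big(\frac\Lambda{N|M|}\Big)^{1/2}\lesssim\lambda^{4d+3/2}.
\end{equation}

\emph{The first sum in \eqref{tele}.} If $S\ne\emptyset$, then \eqref{stable} gives $|M|\asymp|M'|$ and $\lambda M\subset\frac14M'$. Each $M'$ is paired with $O(\lambda^{-d})$ sets $M$. By Lemma \ref{flat}(ii), for $0<\eta\le1$,
\[
|\psi_t-\psi_{2t}|\lesssim\lambda^{-2d}\big(\langle g\rangle_{M'}/\eta+\eta t\big)\quad\text{on }S .
\]
Take $\eta=\lambda^{-4d-1}\beta_{M'}$, which is at most $1$ by \eqref{bern}. Level $t$ then contributes at most
\[
C\sum_{M'}\Big(\lambda^{d+1}\int_{M'}g+\lambda^{-7d-1}\,t\,\beta_{M'}^2|M'|\Big)\lesssim\lambda\int_{B_4}g+\Lambda^C\,\frac{t\,n_{2t}}N .
\]

\emph{The second sum in \eqref{tele}.} By \eqref{bern}, $(\nu+p)(S')\lesssim\lambda^d|M|$. By Lemma \ref{flat}(i), $|\psi-\psi_t|\lesssim\lambda\langle g\rangle_M+t$ on $S'$. Level $t$ thus contributes at most
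\[
C\lambda\int_{B_4}g+Ct\sum_{M:\,S'\ne\emptyset}\lambda^d|M| .
\]
For $t=t_0$ the last term is $O(t_0)$. For $t>t_0$, the minimality of $t(x)$ gives $|M|\lesssim\Theta/N$, so the last term is $O(\Theta\,t\,n_t/N)$.

There are $O(\Lambda)$ levels. Since $d\ge3$, we have $t\,n_t/N\lessapprox t_0^{(3-d)/2}/N\asymp N^{-2/(d-1)}$ at each of them. Summing proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{high}]
Let $u$ be a maximizer and $\gamma^*$ an optimal plan for $W(p)$. Put $v=v_h$, $\psi=v-u$, and
\[
G=W(p)-\int pv\,dx=\int\sigma_v\,d\gamma^* .
\]
Let $g(x)$ be the conditional mean of $\sigma_v$ under $\gamma^*$, given that $x$ is an endpoint. Then $\int g|p|=2G$. On every regular leaf, \eqref{g} holds for a suitable partner $y(x)$ of $x$ under $\gamma^*$, and $\sigma_u(x,y(x))=0$.

We apply Proposition \ref{noise} to all regular leaves and undo the scaling. Their balls $B_4$ overlap at most $O(\Lambda)$ times, and $|p|\ge a_Q/2$ on each ball. A critical leaf $T$ is a cell, and contributes $O(h^{d+1}a_T)$. The parent of a leaf is critical, so Lemma \ref{count}(i) applies also to the leaves of a given side. With high probability, therefore,
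\begin{equation}\label{uniform}
\Big|\int\psi\,d(\nu-p)\Big|\le\frac{CG}\Lambda+\Lambda^C\sum_{\ell\ge h}\ell^{s+1}(h/\ell)^{2d/(d-1)}\le\frac G2+\Lambda^{C'}h^{s+1}.
\end{equation}
By Proposition \ref{solver} and Remark \ref{finish}, $\int\psi\,d\nu\ge-\Lambda^Ch^{s+1}$. Since $G=\int\psi\,d(\nu-p)-\int\psi\,d\nu$, we get $G\lessapprox h^{s+1}$.

Now $\int v\,d\nu=W(p)-G+\int\psi\,d(\nu-p)+\int u\,d(\nu-p)$, and $|W_h-\int v\,d\nu|\lessapprox h^{s+1}$. It remains to bound $\int u\,d(\nu-p)$. This is a sum of independent centred terms, one for each cell. The critical leaves again contribute $\lessapprox h^{s+1}$.

For a cell $T$ in a regular leaf $Q$, let $r_T\lesssim h$ be the uniform distance of $u|_T$ from the affine functions. The rule \eqref{haber} is exact for affine integrands, and $|\nabla p|\lesssim1$ inside cells. So the term of $T$ is bounded by $c_T=Ch^d(h^2+a_Qr_T)\lesssim h^{d+1}$.

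In normalized coordinates, $F=|x|^2-u$ is convex and Lipschitz on $B_4$, because $u$ is a minimum of cones with distant vertices. A convex function is within $C\ell_T^{2-d}\,\Delta F(3T)$ of an affine one on $T$. Summing and scaling back gives $\sum_{T\subset Q}h^dr_T\lesssim\ell_Q^{d-1}h^2$. By Lemma \ref{count}(i), $\sum c_T\lessapprox h^{1+\min(s,1)}$. Hoeffding's inequality now bounds the sum, with high probability, by
\[
\Lambda^Ch^{(d+2+\min(s,1))/2}\le\Lambda^Ch^{s+1}.\qedhere
\]
\end{proof}

\section{An adaptive scheme in the plane}\label{sec:plane}

For $d=2$, sampling noise is too large to give fourth order. Instead we integrate $p$ exactly over polygons adapted to the current potential.

\begin{theorem}\label{plane}
Let $d=2$, $0<s\le3$, and let $p$ be as in \eqref{p}. Algorithm \ref{alg2} below is deterministic and takes $h^{-2-o(1)}$ operations. It yields $W_h$, $v_h$ and a measure $\mu_h$ such that
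\[
|W_h-W(p)|+\Big(W(p)-\int pv_h\,dx\Big)+\big(\Ene_p(\mu_h)-\min\Ene_p\big)\lessapprox h^{s+1}.
\]
\end{theorem}

\subsection{Leaves and gates}
Put $\tau=h^{s+3}$, and call a dyadic square \emph{small} if $\ell_Q^3a_Q\le\tau$. Starting from $\Omega$, subdivide every critical square that is not small. The final squares are the \emph{leaves}. They have side $\gtrsim h^2$. From now on, ``regular leaf'' means a leaf that is not small. Let
\[
n_Q=\max\{1,\lceil(\ell_Q^3a_Q/\tau)^{1/3}\rceil\},\qquad E=h^{s+1}+\sum_{\rm leaves}\ell_Q^3a_Q/n_Q^2 .
\]
We claim that
\begin{equation}\label{budget}
\sum_{\rm leaves}n_Q\lessapprox h^{-2},\qquad\text{and hence}\qquad E\le h^{s+1}+\tau\sum_{\rm leaves}n_Q\lessapprox h^{s+1}.
\end{equation}
It suffices to sum $\ell_Q(a_Q/\tau)^{1/3}$ over the subdivided squares of a given side. If $a_Q\ge C_1h^s$, this term is $\lesssim h^{-2}\ell_Qa_Q^{1/s}$, and Lemma \ref{count}(ii) applies. Otherwise $\ell_Q\gtrsim h$ and the term is $\lesssim\ell_Q/h$. There are at most $\ell_Q^{-2}$ such squares, so \eqref{budget} follows.

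Let $Q$ be a positive regular leaf, in normalized coordinates, and put $t=n_Q^{-2}$. Its \emph{gates} are $O(n_Q)$ points of $\partial B_{200}$ with spacing at most $1/n_Q$. A segment from $B_4$ to the exterior of $B_{300}$ can be diverted through a gate with extra length at most $t$. For $\phi\in\Lip$ define
\[
\phi_Q(x)=\min_{\zeta\text{ gate}}\big(\phi(\zeta)+|x-\zeta|\big).
\]
Then $\phi_Q\ge\phi$, with equality at the gates, and $\phi_Q$ has rays of length $100$. Moreover
\begin{equation}\label{gate}
\phi\le\phi_Q\le\phi+t\ \text{ on }B_4\qquad\text{if $\phi$ has rays of length }900 .
\end{equation}
Signs are reversed on negative leaves, and $\phi_Q=\phi$ on small leaves. Let $\tilde\phi$ equal $\phi_Q$ on each leaf $Q$.

Take an optimal plan $\gamma^*$ for $p$. Divert the first half of each of its segments $[x,y]$ through a gate $\zeta$ of the leaf of $x$, and the second half through a gate $\zeta'$ of the leaf of $y$. For a small leaf use the endpoint itself. The total diverted length $W'$ satisfies $W(p)\le W'\le W(p)+CE$. For $\phi\in\Lip$ define
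\begin{equation}\label{G}
G(\phi)=W'-\int p\tilde\phi\,dx=\int\big[\sigma_{\phi_Q}(x,\zeta)+\sigma_\phi(\zeta,\zeta')+\sigma_{\phi_{Q'}}(\zeta',y)\big]d\gamma^*\ge0,
\end{equation}
where $x\in Q$ and $y\in Q'$. If $u$ is a maximizer for $W(p)$, then $G(u)\lesssim E$.

\subsection{The adapted cubature}
Fix a small constant $\lambda>0$. We associate a measure $\nu_\phi$ with each $\phi\in\Lip$. A small leaf receives one atom of mass $\int_Qp$, at a point of the closure of the part of $Q$ where $p$ has the sign of this mass.

On a regular leaf, normalize $\phi_Q(0)=20$. Take $O(n_Q)$ points of $\partial B_8$ with spacing at most $1/n_Q$. From each of them follow a ray of $\phi_Q$ down to the level $0$, and let $K$ be the set of points reached. Diverting the ray from $x$ through one of the chosen points of $\partial B_8$ shows that
\begin{equation}\label{K}
\phi_Q(x)\le\dist(x,K)\le\phi_Q(x)+Ct\qquad(x\in B_4).
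\end{equation}

Triangulate the Voronoi diagram of $K$ within $Q$, using $O(n_Q)$ triangles. By \eqref{K}, the function $|x|^2-\phi_Q^2$ is affine up to $O(t)$ on each of them. Cut each triangle, with barycentric coordinates $b_1,b_2,b_3$, along the lines $b_i=(1+\lambda)^jt$, $j\ge0$. This gives $\lessapprox1$ convex polygons with at most six sides. Those on which all $b_i\ge t$ are called \emph{inner}. The others fill a fraction $O(t)$ of the triangle.

Each polygon $A$ receives an atom of mass $\int_Ap$ at its barycentre $x_A$ with respect to $|p|$. In integrals against $\nu_\phi$, the function $\tilde\chi$ is evaluated using the leaf to which the atom belongs.

\begin{lemma}\label{lump}
For all $\phi,\chi\in\Lip$, with $C$ independent of $\lambda$,
\[
\Big|\int\tilde\chi\,d(\nu_\phi-p)\Big|\le C\lambda\big(G(\phi)+G(\chi)\big)+CE .
\]
\end{lemma}

\begin{proof}
The small leaves contribute $O(E)$. Consider a regular leaf in normalized coordinates, with $p$ divided by $a_Q$. Errors of size $O(t)$ on these leaves add up to $O(E)$.

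First take the integrand $\phi_Q$. On a triangle, $\phi_Q=|x-z|+O(t)$ for some $z\in K$. The function $|x-z|$ is convex. The convex function $|x|^2-(\phi_Q+1)^2$ equals an affine function minus $2|x-z|$, up to $O(t)$. Applying Jensen's inequality to both shows that
\begin{equation}\label{jensen}
\text{the $|p|$-mean of $\phi_Q$ over $A$ is }\phi_Q(x_A)+O(t).
\end{equation}

Next take $\psi=\chi_Q-\phi_Q$. The polygons that are not inner contribute $O(t)$. For an inner polygon $A$, the set
\[
M_A=\{x:|b_i(x)-b_i(x_A)|\le b_i(x_A)/2,\ i=1,2,3\}
\]
lies in the triangle. It is $O(t)$-flat for $\phi_Q$, and $A\subset2\lambda M_A$. By \eqref{G}, condition \eqref{g} holds for the pair $\phi_Q,\chi_Q$ with a gate as $y(x)$. Here $g$ is a conditional mean under $\gamma^*$, and in the original coordinates $\int g|p|\le G(\phi)+G(\chi)$ over all regular leaves together. By Lemma \ref{flat}(i), $A$ contributes at most $C|A|(\lambda\langle g\rangle_{M_A}+t)$.

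Finally, $\sum_A|A|\mathbf 1_{M_A}/|M_A|\lesssim1$. Indeed, if $z\in M_A$, then $b_i(x_A)$ is comparable to $b_i(z)$. So $M_A$ has area comparable to that of $\{x:|b_i(x)-b_i(z)|\le b_i(z)\ \forall i\}$, and the disjoint polygons $A$ in question lie in the triple of this set. Summing over $A$ proves the lemma.
\end{proof}

The polygons are long and thin, so clipping them against the grid would be too slow.

\begin{lemma}\label{integrate}
The measure $\nu_\phi$ can be computed from the polygons in $\lessapprox h^{-2}$ operations.
\end{lemma}

\begin{proof}
We must integrate $p$, $x_1p$ and $x_2p$ over $\lessapprox h^{-2}$ polygons with disjoint interiors. By Green's formula, it suffices to compute $\int_eF\,dx_1$ over their non-vertical edges $e$, for a cellwise polynomial $F$ of bounded degree. Taking mixed differences, write $F=\sum_\omega P_\omega\mathbf 1_{\omega+\R_+^2}$, where $\omega$ runs through the grid vertices and the $P_\omega$ are polynomials.

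Let $e$ lie on the line $x_2=a+bx_1$. Its intersection with $\omega+\R^2_+$ is a segment. Each end of this segment is an endpoint of $e$, or the point of $e$ vertically above $\omega$, or, if $b\ne0$, the point of $e$ horizontally to the right of $\omega$. The value of a primitive of $P_\omega(x_1,a+bx_1)$ at such an end is a polynomial in $a$, $b$, $1/b$ and the endpoints of $e$. Its coefficient vector depends only on $\omega$ and on the type of the end. Its sign in the integral depends only on $e$ and on that type.

So we need sums of these vectors over the vertices that lie in a quadrant, vertically below $e$, or horizontally to the left of $e$. Quadrants are handled by prefix sums. For the second kind, split the grid columns under $e$ into $O(\log\frac1h)$ dyadic groups. The edges that span a given group do not cross, so they are linearly ordered. Locate each vertex of the group among them by binary search, and take prefix sums. The third kind is symmetric. Ties are resolved by a symbolic translation of the polygons.
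\end{proof}

\subsection{The iteration}
\begin{algorithm}\label{alg2}
Start from $\phi=0$ and repeat the following $C\log\frac1h$ times: construct $\nu_\phi$, apply Proposition \ref{solver} to it, and take the resulting function $\chi$ as the next $\phi$. From the last round, return $W_h=\int\chi\,d\nu_\phi$ and the potential $v_h$ that Remark \ref{finish} associates with $\chi$ and the regular leaves.
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{plane}]
The leaves are found from the extrema of polynomials of degree at most two on rectangles. The values at the gates and the sets $K$ come from weighted nearest neighbour queries. The operation count therefore follows from \eqref{budget}, Lemma \ref{integrate} and Proposition \ref{solver}.

Let $u$ be a maximizer for $W(p)$, and write $\nu=\nu_\phi$. By Proposition \ref{solver} and \eqref{gate},
\begin{equation}\label{chain}
\int\tilde\chi\,d\nu\ge\int\chi\,d\nu\ge W(\nu)-CE\ge\int u\,d\nu-CE\ge\int\tilde u\,d\nu-C'E .
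\end{equation}
Applying Lemma \ref{lump} to $\chi$ and to $u$, we obtain
\[
G(\chi)-G(u)=\int p(\tilde u-\tilde\chi)\,dx\le C\lambda\big(G(\phi)+G(\chi)\big)+CE .
\]
For small $\lambda$ this gives $G(\chi)\le\frac12G(\phi)+CE$. Since $G(0)\lesssim1$, in the last round $G(\phi)+G(\chi)\lesssim E$.

\emph{The cost.} By Lemma \ref{lump} and \eqref{G}, both ends of \eqref{chain} now equal $W(p)+O(E)$. Hence so do $W_h$ and $W(\nu)$.

\emph{The potential.} We have $v_h\le\chi$, with equality outside $U$, and $p<0$ a.e.\ in $U$. Hence $p\tilde v_h\ge p\tilde\chi$ a.e. By Remark \ref{finish} and \eqref{gate},
\[
\int pv_h\,dx\ge\int p\tilde v_h\,dx-CE\ge W'-G(\chi)-CE\ge W(p)-C'E .
\]

\emph{The density.} Let $\gamma$ be the plan of the last round, whose cost is $W(p)+O(E)$. Replace each endpoint $x_A$ that belongs to an inner polygon by an independent random point $x\in A$, with density proportional to $|p|$. Join each of the other atoms by segments to the part of $p$ that it represents, at total cost $O(E)$. Let $\mu_h$ be the resulting superposition of length measures. Orienting the segments gives a vector measure $q$ with $|q|\le\mu_h$ and $-\dv q=p$. Therefore $\Ene_p(\mu_h)\le2\mu_h(\overline\Omega)$.

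To bound this mass, divert the segments of $\gamma$ through gates as we did for $\gamma^*$. The analogue of \eqref{G} for $\gamma$ shows that the slacks of $\phi_Q$ between atoms and gates have total at most
\[
W(p)+CE-\int\tilde\phi\,d\nu\lesssim E .
\]
By \eqref{jensen} and \eqref{harnack}, in normalized coordinates,
\[
\mathbb E|x-\zeta|-|x_A-\zeta|\le\mathbb E\,\sigma_{\phi_Q}(x,\zeta)+Ct\lesssim\sigma_{\phi_Q}(x_A,\zeta)+t .
\]
Summing over $\gamma$ gives $\mu_h(\overline\Omega)\le W(p)+CE$. The theorem follows from \eqref{budget}.
\end{proof}

\begin{remark}
The smoothness of $f$ entered this section only through \eqref{budget}. Suppose that $p=f$ is piecewise constant on a fixed dyadic grid, as in the test case of \cite{PFP}. Then only $O(1/\ell)$ critical squares of side $\ell$ have $a_Q>0$, so \eqref{budget} holds with $s=3$. Theorem \ref{plane} thus gives fourth order for these discontinuous data too, with constants depending on $f$.
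\end{remark}

\section{Optimality and convergence to the transport density}\label{sec:end}

\begin{proof}[Proof of Theorem \ref{main}]
Replacing $p$ by $f$ changes both $W(p)$ and $\int pv_h\,dx$ by at most $W(p-f)$. So (i) follows from Lemma \ref{data} and Theorems \ref{high} and \ref{plane}.

For (ii), fix a smooth function $\theta\not\equiv0$ with zero mean and support in $B_{1/4}$. Let $u_0$ be a maximizer for $W(\theta)$ with $u_0(0)=0$. Truncating it between $\pm(\frac12-|x|)^+$ does not change it on $B_{1/4}$, so we may assume that it vanishes outside $B_{1/2}$.

Let $m=\lceil(2n)^{1/d}\rceil$, and divide $\Omega$ into $m^d$ equal cubes with centres $x_i$. For independent fair signs $\epsilon_i$ put
\[
f=\sum_i\epsilon_i\theta_i,\qquad\theta_i(x)=c\,m^{-s}\theta\big(m(x-x_i)\big).
\]
Then $f\in\F^s$ if $c$ is small. The signed and rescaled copies of $u_0$ add up to a $1$-Lipschitz function. Hence $W(f)=m^dw$, where $w=W(\theta_i)\asymp m^{-s-1-d}$. For any $v\in\Lip$,
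\[
W(f)-\int fv\,dx=\sum_i\Big(w-\epsilon_i\int\theta_iv\,dx\Big),
\]
and every term is non-negative.

At least $m^d/2$ cubes contain no query point. Conditionally on the run of the algorithm, their signs are still independent and fair. By symmetry, with probability at least $1/2$ their terms add up to at least $m^dw/2\gtrsim n^{-(s+1)/d}$. Some fixed choice of the signs therefore has the stated property.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{MK} and $|\nabla v_h|\le1$,
\[
\int|\nabla v_h-\nabla u^*|^2\mu^*dx\le2\int(1-\nabla v_h\cdot\nabla u^*)\mu^*dx=2\Big(W(f)-\int fv_h\,dx\Big).
\]

For $d=2$ take $\mu_h$ from Theorem \ref{plane}. For $d\ge3$ take the superposition of the segments of the computed plan. By the Borel--Cantelli lemma, almost surely our estimates hold for all small $h=2^{-j}$. Then $\mu_h(\overline\Omega)\to W(f)$, and there are vector measures $q_h$ with $|q_h|\le\mu_h$ and $-\dv q_h\rightharpoonup f$. For $\varphi\in C^1(\R^d)$,
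\[
2\int\nabla\varphi\cdot dq_h-\int|\nabla\varphi|^2d\mu_h\le\mu_h(\overline\Omega).
\]
So every weak$^*$ cluster point $\mu$ of $(\mu_h)$ satisfies $\Ene_f(\mu)\le2W(f)$. By the uniqueness of the minimizer \cite{FP}, $\mu=\mu^*$.
\end{proof}

\end{document}
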